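# Superharmonic priors and minimaxity under Rukhin-type losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $X\sim N_d(\theta,I_d)$ with $d\ge3$, we consider the joint estimation of $\theta$ and of the incurred loss $L=\|\hat\theta-\theta\|^2$ under the Rukhin-type losses $\hat L^{-\alpha}L+\frac{\alpha}{1-\alpha}\hat L^{1-\alpha}$, $0<\alpha<1$. By Stein's theorem, superharmonic priors yield minimax estimators of $\theta$. We ask what remains of this theorem when the posterior expected loss must be reported as well.

We show that: (i) Stein's harmonic prior yields an admissible minimax pair $(\hat\theta,\hat L)$ for all $d$ and $\alpha$; (ii) for all $d$ and $\alpha$, some superharmonic prior yields a pair that is not minimax; and (iii) over all superharmonic priors, the largest ratio of the risk to the minimax risk is bounded in $d$ if and only if $\alpha<1/2$. Rukhin's original loss, $\alpha=1/2$, is thus the first for which the ratio diverges. Beyond it, the ratio grows as $d^{\alpha-1/2}$ up to logarithmic factors. The threshold comes from a dimension-free inequality, with a sharp exponent, for the probability that the posterior variance understates the loss.

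## 1 Introduction

An estimate is of limited use without a statement of its accuracy, and shrinkage makes such statements delicate. A Stein-type estimator of a normal mean can be far more accurate than its maximum risk suggests, so one would like the reported accuracy to depend on the data. This is the subject of loss estimation, developed by Johnstone (1988) and reviewed by Fourdrinier and Wells (2012). The natural Bayesian report is the posterior expected loss. With the first-stage estimator held fixed, Lu and Berger (1989) exhibited a generalized Bayes estimator for which this report has good frequentist properties, while Fourdrinier and Strawderman (2003) showed that it is often inadmissible under squared error.

Rukhin (1988a, 1988b) introduced losses that score the estimate and the report together, and studied admissibility. Minimaxity for these losses was taken up by Allard and Marchand (2023). For $X\sim N_d(\theta,I_d)$, they proved that $(X,d)$ is a minimax pair, as is $(\hat\theta,d)$ for every $\hat\theta$ dominating $X$. All of their minimax pairs report a constant, however much shrinkage has taken place.

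Stein (1981) proved that the posterior mean under any superharmonic prior is minimax. This class of priors is closed under mixing, which is the basis of multiple shrinkage (George, 1986; see Bhagwat et al., 2026, for recent developments). It is natural to ask: *does Stein's theorem survive when the posterior mean is accompanied by its own posterior expected loss?*

We answer this for the power family of Rukhin-type losses. The harmonic prior gives a pair that is minimax and admissible; we know of no earlier such pair for $d\ge3$. For general superharmonic priors, exact minimaxity fails under every loss in the family. Minimaxity up to a dimension-free factor holds precisely for the losses that penalize an overconfident report less than Rukhin's original loss does.

Section 2 fixes the notation and Section 3 describes the Bayesian solutions. Section 4 deals with exact minimaxity. Section 5 contains the inequality on understated losses, the construction showing that its exponent is sharp, and the main result, Theorem 4. Two computations are deferred to the Appendix.

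## 2 Definitions and preliminaries

Throughout, $X\sim N_d(\theta,I_d)$ with $d\ge3$, $\phi$ is the $N_d(0,I_d)$ density, and $L=\|\hat\theta-\theta\|^2$. For $0<\alpha<1$ and $h(t)=t^{1-\alpha}/(1-\alpha)$, a pair $(\hat\theta,\hat L)$ with $\hat L>0$ incurs the loss
$$W(\theta,\hat\theta,\hat L)=h(\hat L)+h'(\hat L)(L-\hat L)=\hat L^{-\alpha}L+\frac{\alpha}{1-\alpha}\hat L^{1-\alpha}.\tag{1}$$
Rukhin's original loss $\hat L^{-1/2}L+\hat L^{1/2}$ is the case $\alpha=1/2$, and squared error is the limit $\alpha\to0$. By Allard and Marchand (2023, Section 5), the minimax risk under (1) is $h(d)$, the constant risk of $(X,d)$.

For a prior $\pi$ with finite marginal density $m=\phi*\pi$, the Bayes pair consists of the posterior mean and the posterior expected loss (Rukhin, 1988b). We denote them by
$$u(x)=x+\nabla\log m(x),\qquad V(x)=\operatorname{tr}\operatorname{Cov}(\theta|x)=d+\Delta\log m(x).$$
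The Jacobian matrix of $u$ is $\operatorname{Cov}(\theta|x)$, and
$$V(x)+\|u(x)-x\|^2=\mathbb E\big(\|\theta-x\|^2\,\big|\,x\big)=d+\frac{\Delta m(x)}{m(x)}.\tag{2}$$
Once a prior is specified, $L$ stands for $\|u(X)-\theta\|^2$, and $R(\theta,\pi)$ is the frequentist risk of $(u,V)$ under (1).

**Definition 1.** Let $\mathcal S_d$ be the class of positive superharmonic functions on $\mathbb R^d$, not identically infinite, viewed as prior densities. Its worst risk ratio is
$$K_\alpha(d)=\sup_{\pi\in\mathcal S_d}\ \sup_{\theta}\ \frac{R(\theta,\pi)}{h(d)}.$$

Stein's theorem says that the corresponding ratio for $\alpha=0$ equals one.

## 3 Bayesian pairs

### 3.1 A representation of the risk

**Lemma 1.** *If $V$ is bounded away from zero and the derivatives of $\log m$ grow at most polynomially, then*
$$R(\theta,\pi)=\mathbb E_\theta\Big\{h(V)+\frac{\Delta\big(m\,h'(V)\big)}{m}\Big\}.\tag{3}$$

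*Proof.* Put $g=\nabla\log m$ and $w=h'(V)$. Stein's identity, applied as in Fourdrinier and Wells (2012, Section 2.1), gives
$$\mathbb E_\theta(wL)=\mathbb E_\theta\big\{w(d+2\operatorname{div}g+\|g\|^2)+2g\cdot\nabla w+\Delta w\big\}.$$
Since $d+2\operatorname{div}g+\|g\|^2=V+\Delta m/m$, we get $\mathbb E_\theta\{w(L-V)\}=\mathbb E_\theta\{\Delta(mw)/m\}$. ∎

### 3.2 The harmonic prior and its mixtures

The harmonic prior $\pi_H(\theta)\propto\|\theta\|^{2-d}$ is the familiar mixture of $N_d(0,\frac{1-\lambda}{\lambda}I_d)$ densities with respect to $\lambda^{-2}d\lambda$ on $(0,1)$. Put
$$n=d/2,\qquad k=n-1,\qquad y=\|x\|^2/2,$$
and normalize $\pi_H$ so that its marginal density is
$$m_H(x)=M(y)=\int_0^1\lambda^{k-1}e^{-\lambda y}\,d\lambda .$$
Given $x$, the mixing variable $\Lambda$ has density $\lambda^{k-1}e^{-\lambda y}/M(y)$, and $\theta|\Lambda,x\sim N_d\big((1-\Lambda)x,(1-\Lambda)I_d\big)$. We use the following functions of $y$:
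$$B=\mathbb E(\Lambda|x),\qquad \beta=1-B,\qquad T=y\,\mathbb V(\Lambda|x),$$
$$r=\frac{e^{-y}}{M(y)},\qquad p=r\beta,\qquad z=yB\beta,\qquad S=1+z.$$

**Lemma 2.** *For the prior $\pi_H$:*

**(a)** *$yB=k-r$, $\ T=B-p$, and $\Delta m_H/m_H=-2r$;*

**(b)** *$u(x)=\beta x$, $\ V=2S$, and $S=n\beta+T=n-kB-p$;*

**(c)** *$\mathbb E(\|\theta\|^2|x)\le(d+2y)\beta$. Moreover, $y\beta\le(y-k)_++\sqrt y$, and $\beta\le1/(k-y)$ when $y<k$.*

*Proof.* Integration by parts gives $yB=k-r$ and $y\,\mathbb E(\Lambda^2|x)=nB-r$. Parts (a) and (b) follow, using $\Delta m_H/m_H=2y\,\mathbb E(\Lambda^2|x)-dB$ and $V=d\beta+2T$.

For (c), we have $\mathbb E(\|\theta\|^2|x)=d\beta+2y\,\mathbb E\{(1-\Lambda)^2|x\}\le(d+2y)\beta$. Both bounds on $\beta$ follow from $(k-y)\beta+y\beta^2=p\le B\le1$. ∎

**Lemma 3.** *For every $\pi\in\mathcal S_d$ and every $x$,*
$$V(x)\ge2\qquad\text{and}\qquad V(x)+\|u(x)-x\|^2\le d.$$

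*Proof.* By the Riesz decomposition (Armitage and Gardiner, 2001, Chapter 4), $\pi=c+\int\pi_H(\cdot-a)\,\nu(da)$ for a constant $c\ge0$ and a measure $\nu$ with $\int(1+\|a\|)^{2-d}\nu(da)<\infty$. Since $M(y)=O((1+y)^{-k})$, the marginal density is finite.

The posterior is a mixture of $N_d(x,I_d)$ and of posteriors for translates of $\pi_H$. By (2) and Lemma 2, each component has total variance at least $2$ and second moment about $x$ at most $d$. Both properties pass to mixtures. ∎

## 4 Minimax findings for the harmonic prior

**Theorem 1.** *For all $d\ge3$ and $0<\alpha<1$, the Bayes pair for $\pi_H$, namely $\big(\beta X,\ 2+B\beta\|X\|^2\big)$,*

**(a)** *satisfies $R(\theta,\pi_H)<h(d)$ for all $\theta$, so that it is minimax and dominates $(X,d)$;*

**(b)** *is admissible.*

*Proof.* **(a)** For a function $f$ of $y$, Lemma 2 gives
$$\frac{\Delta(m_Hf)}{m_H}=2(\mathcal Df-rf),\qquad\text{where }\ \mathcal Df=yf''+(n-2yB)f'.$$
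Hence $h(d)$ exceeds the integrand in (3) by
$$2^{1-\alpha}S^{-1-\alpha}\Big\{S^2\,\frac{(n/S)^{1-\alpha}-1}{1-\alpha}+rS+\alpha\,\mathcal DS-\alpha(1+\alpha)\frac{yS'^2}{S}\Big\}.$$
Since $(t^{1-\alpha}-1)/(1-\alpha)\ge\log t$, the expression in braces is at least $F-\alpha G$, where
$$F=S^2\log(n/S)+rS>0,\qquad G=-\mathcal DS+2yS'^2/S.\tag{4}$$
Lemma 6 in the Appendix shows that $G\le F$. Thus $F-\alpha G\ge(1-\alpha)F>0$.

**(b)** We use Blyth's method. In the coordinates $w=\hat L^{-\alpha}$ and $\xi=w\hat\theta$, the loss is
$$\frac{\|\xi-w\theta\|^2}{w}+\frac{\alpha}{1-\alpha}\,w^{-(1-\alpha)/\alpha},$$
which is strictly convex in $(\xi,w)$. If some pair dominated $(u,V)$, the midpoint of the two pairs in these coordinates would reduce the risk by an amount $\varepsilon(\theta)>0$ at every $\theta$.

Lemma 7 in the Appendix provides nonzero finite priors $\pi_1\le\pi_2\le\cdots$ under which the excess Bayes risk of $(u,V)$ tends to zero. That excess is at least $\int\varepsilon\,d\pi_j\ge\int\varepsilon\,d\pi_1>0$, a contradiction. ∎

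Unlike the first-stage property, minimaxity of the pair is not preserved under mixing.

**Example 1.** Take $\pi_\epsilon=1+\epsilon\pi_H\in\mathcal S_d$, a mixture of two priors with minimax Bayes pairs. The function $m_H$ and all its derivatives are bounded. So, uniformly in $x$, the integrand in (3) equals
$$h(d)+\epsilon\big\{2h'(d)\Delta m_H+h''(d)\Delta^2m_H\big\}+O(\epsilon^2).$$
Now $\Delta m_H=-2e^{-\|x\|^2/2}$ and $\mathbb E_\theta e^{-\|X\|^2/2}=2^{-d/2}e^{-\|\theta\|^2/4}$. Therefore
$$R(\theta,\pi_\epsilon)-h(d)=\epsilon\,d^{-\alpha}2^{-d/2}e^{-\|\theta\|^2/4}\Big\{\frac{\alpha(\|\theta\|^2-2d)}{2d}-4\Big\}+O(\epsilon^2).$$
For fixed $\theta$ with $\|\theta\|^2>2d+8d/\alpha$, this is positive when $\epsilon$ is small. Hence **$K_\alpha(d)>1$ for all $d\ge3$ and $0<\alpha<1$.**

## 5 Maximum risks for superharmonic priors

We now determine how large $K_\alpha(d)$ is. Stein's formulas give $\mathbb E_\theta L\le\mathbb E_\theta V$ for $\pi\in\mathcal S_d$, so the Bayesian report is conservative on average. The risk, however, involves $\mathbb E_\theta(LV^{-\alpha})$, which depends on how often a small report coincides with a large loss.

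### 5.1 The probability of an understated loss

The next inequality is an instance of the thermodynamic uncertainty relation of Proesmans and Horowitz (2019) and Potts and Samuelsson (2019). We include the short proof, following the latter.

**Lemma 4.** *Let $u_i=u(x_i)$ and $V_i=V(x_i)$ for $i=1,2$, and let $J=(u_1-u_2)\cdot(x_1-x_2)$. Then*
$$\|u_1-u_2\|^2\le(V_1+V_2)\big(e^{J/2}-1\big).$$

*Proof.* Let $\bar P$ be the average of the two posteriors. Write them as $(1\pm t)\,d\bar P$ with $|t|<1$, and put $\tau=\int t^2d\bar P$ and $D=\|u_1-u_2\|^2$. The total variance of $\bar P$ is $(V_1+V_2)/2+D/4$, and $u_1-u_2=2\operatorname{Cov}_{\bar P}(\theta,t)$. The Cauchy–Schwarz inequality gives $D\le\{2(V_1+V_2)+D\}\tau$, that is,
$$D\le(V_1+V_2)\Big(\frac{1+\tau}{1-\tau}-1\Big).$$
The logarithm of the ratio of the two posteriors is $\theta\cdot(x_1-x_2)$ plus a constant. Hence
$$\frac J2=\int t\log\frac{1+t}{1-t}\,d\bar P\ \ge\int\log\frac{1+t^2}{1-t^2}\,d\bar P\ \ge\ \log\frac{1+\tau}{1-\tau},$$
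by comparison of power series and then Jensen's inequality. ∎

We apply this to the map that moves $x$ against the estimation error. Points with small posterior variance and a common image must have well separated posterior means. Such points can be counted with the device that Blichfeldt (1929) introduced for sphere packings.

**Lemma 5.** *Let $\pi\in\mathcal S_d$ and $b,v>0$, and suppose that $\delta=b^{-1}\log(1+b/v)\le1/2$. Then, for all $\theta$,*
$$\mathbb E_\theta\Big\{\Big(1-\frac Lb\Big)_+e^{\delta L/2}\,\mathbb I(V\le v)\Big\}\le\frac{e^{d\delta^2}}{1-\delta v}.$$

*Proof.* Translating the prior, we may take $\theta=0$, so that $L=\|u(x)\|^2$. Note that $\delta v<1$. Put $U=\{x:V(x)\le v\}$ and $\Psi(x)=x-\delta u(x)$.

Let $x_1,\dots,x_N$ be distinct points of $U$ with the same image under $\Psi$. Then $x_i-x_j=\delta(u_i-u_j)$. For $i\ne j$, the number $t=\|u_i-u_j\|^2/2$ is therefore positive, and Lemma 4 gives $t\le v(e^{\delta t}-1)$. The strictly convex function $v(e^{\delta t}-1)-t$ vanishes at $0$ and at $b$, so $t\ge b$. Consequently
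$$N\sum_i\|u_i\|^2\ \ge\ \sum_{i<j}\|u_i-u_j\|^2\ \ge\ N(N-1)b,$$
which says that $\sum_i(1-\|u_i\|^2/b)\le1$. Applying this to finite sets of preimages with $L<b$, we obtain
$$\sum_{x\in U:\ \Psi(x)=w}\big(1-L(x)/b\big)_+\le1\qquad\text{for every }w\in\mathbb R^d.$$

On $U$, the Jacobian determinant of $\Psi$ is $\det\{I_d-\delta\operatorname{Cov}(\theta|x)\}\ge1-\delta v$. By the area formula, every probability density $q$ thus satisfies
$$(1-\delta v)\int_U(1-L/b)_+\,q(\Psi(x))\,dx\le1.\tag{5}$$

Take for $q$ the $N_d(0,(1-\delta)I_d)$ density. We have the identity
$$\|\Psi(x)\|^2=(1-\delta)\|x\|^2+\delta\|u(x)-x\|^2-\delta(1-\delta)L,$$
and $\|u(x)-x\|^2\le d$ by Lemma 3. Therefore
$$q(\Psi(x))\ge\phi(x)\,e^{\delta L/2}\exp\Big\{-\frac d2\Big(\frac{\delta}{1-\delta}+\log(1-\delta)\Big)\Big\}\ge\phi(x)\,e^{\delta L/2-d\delta^2},$$
because $\delta/(1-\delta)+\log(1-\delta)\le\delta^2/(1-\delta)\le2\delta^2$. Substitution in (5) completes the proof. ∎

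**Theorem 2.** *For all $d\ge3$, $\pi\in\mathcal S_d$, $\theta\in\mathbb R^d$, $v>0$ and $A\ge\max\{e^2v,\ \sqrt d\log d\}$,*
$$\mathbb P_\theta(L\ge A,\ V\le v)\le600\,\sqrt{\frac vA}\,\log^2\frac Av .$$

*Proof.* By Lemma 3 we may assume $v\ge2$. Let $b\ge A$, with $\delta$ as in Lemma 5. Since $t^{-1}\log(1+t)$ decreases,
$$\delta v\le e^{-2}\log(1+e^2)<0.29,\qquad \delta\le\frac{\log(1+\frac12\sqrt d\log d)}{\sqrt d\log d}\le\frac1{\sqrt d}.$$
So Lemma 5 applies, with right-hand side at most $e/0.71$. We integrate it over $b\ge A$ against the measure
$$\mu(db)=\sqrt{v/b}\,\log^2(b/v)\,\frac{db}{b}.$$
With $\eta_0=\log(A/v)\ge2$, the total mass of $\mu$ is $\sqrt{v/A}\,(2\eta_0^2+8\eta_0+16)\le10\sqrt{v/A}\,\eta_0^2$.

Suppose that $L\ge A$, and put $\eta=\log(L/v)\ge2$. For $b$ in the interval $[L(1+1/\eta),\,L(1+2/\eta)]$, we have
$$1-L/b\ge\frac1{2\eta},\qquad \delta L\ge\frac{\eta L}{b}\ge\eta-2.$$
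This interval has $\mu$-measure at least $\frac\eta2\sqrt{v/(2L)}$. Hence $\int(1-L/b)_+e^{\delta L/2}\mu(db)\ge1/(4\sqrt2\,e)$. The result follows by Tonelli's theorem, since $40\sqrt2\,e^2/0.71<600$. ∎

### 5.2 Multiple shrinkage priors

The exponent $1/2$ in Theorem 2 cannot be improved, even for finite sums of translates of $\pi_H$. We place the shrinkage targets at random. The posterior can then concentrate on a single target that happens to fit the noise, as in the random energy model of Derrida (1981).

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$, and with $A=d/(4\log d)$, there is a random finite set $\mathcal T\subset\mathbb R^d$ such that the prior $\pi=\sum_{a\in\mathcal T}\pi_H(\cdot-a)$ satisfies*
$$\mathbb E^{\mathcal T}\,\mathbb P_0(L\ge A,\ V\le v)\ge c\sqrt{v/A}\qquad\text{for }\ 8\log^2d\le v\le A.$$
*(If $\mathcal T$ is empty, take $\pi=\pi_H$.)*

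*Proof.* Put $s=1/\log d$, so that $A=sd/4$. Let $\mathcal T$ be a Poisson process on the sphere $\|a\|^2=sd$, with a uniform intensity fixed below. We work conditionally on $X=x$, where $\kappa=\|x\|/\sqrt d$ lies in $[1-d^{-1/2},1]$. This range has $\mathbb P_0$-probability bounded away from zero. By Fubini's theorem, it suffices to prove the bound for each such $x$, with the probability taken over $\mathcal T$. All estimates below hold for large $d$, uniformly in $x$.

*The targets.* Let $\rho$ be the cosine of the angle between $a$ and $x$, and set
$$\rho_0=\sqrt s\,(\tfrac12+s),\qquad \zeta(a)=d\sqrt s\,(\rho-\rho_0).$$
Under the uniform law on the sphere, $\rho$ has density proportional to $(1-\rho^2)^{(d-3)/2}$. We may therefore fix the intensity of $\mathcal T$, independently of $x$, so that the values $\zeta(a)$ form a Poisson process with intensity
$$f(\zeta)=\Big(\frac{1-\rho^2}{1-\rho_0^2}\Big)^{(d-3)/2}.$$
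The function $f$ is log-concave and $f(0)=1$. For $0\le\zeta\le\log d$,
$$-(\log f)'(\zeta)=\frac{(d-3)\rho}{d\sqrt s\,(1-\rho^2)}=\frac12+O(s).$$
Since $s\log d=1$, it follows that, for an absolute constant $c_1>0$,
$$f(\zeta)\ge c_1e^{-\zeta/2}\ \text{ on }[0,\log d],\qquad\int_0^\infty f\le3,\qquad f(\zeta)\le e^{0.6|\zeta|}\ \text{ for }\zeta<0.\tag{6}$$

*The posterior.* For a target $a$, write $y=\|x-a\|^2/2=y_0-\kappa\zeta(a)$, where
$$y_0=\frac d2\big\{\kappa^2+s-\kappa s(1+2s)\big\}\le\frac d2-ds^2\le k-\frac{ds^2}{2}.$$
The posterior is a mixture of the posteriors for the priors $\pi_H(\cdot-a)$, with weights proportional to $\omega(\zeta(a))$, where $\omega(\zeta)=M(y_0-\kappa\zeta)/M(y_0)$. Let $Q(a)$ be the second moment about $a$ of the component attached to $a$.

Uniformly on the sphere, $y=\frac d2(1+o(1))$. Lemma 2(c) then gives $\beta(y)=o(1)$ uniformly, and $\beta(y)\le2/(ds^2)$ when $\zeta\ge0$. It also gives
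$$Q(a)\le4/s^2\ \text{ if }\zeta(a)\ge0,\qquad Q(a)\le5\big(|\zeta(a)|+\sqrt d\,\big)\ \text{ if }\zeta(a)<0.\tag{7}$$
Since $\omega(0)=1$ and $(\log\omega)'=\kappa(1-\beta)$,
$$\omega(\zeta)\ge e^{\zeta-1}\ \text{ on }[0,\log d],\qquad\omega(\zeta)\le e^{-0.9|\zeta|}\ \text{ for }\zeta<0.\tag{8}$$

*A single dominant target.* Let
$$Z=\sum_{a\in\mathcal T:\ \zeta(a)<0}\omega(\zeta(a))\,\{2Q(a)+8sd\}.$$
By (6)–(8),
$$\mathbb E^{\mathcal T} Z\le\int_0^\infty e^{-0.3t}(10t+10\sqrt d+8sd)\,dt\le30sd.$$
Thus $Z\le60sd$ with probability at least $1/2$.

Put $\zeta_v=1+\log(120sd/v)$. For $v$ in the stated range, $[\zeta_v,\zeta_v+1]\subset[0,\log d]$. Consider the event that exactly one target $a^*$ has $\zeta\ge0$, and that $\zeta(a^*)\in[\zeta_v,\zeta_v+1]$. This event is independent of $Z$. By (6), its probability is at least
$$e^{-3}\int_{\zeta_v}^{\zeta_v+1}f\ \ge\ c_2\sqrt{v/A}$$
for an absolute constant $c_2>0$. When it occurs together with $Z\le60sd$, the bound $\|a-a^*\|^2\le4sd$ yields
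$$V+\|u-a^*\|^2=\mathbb E\big(\|\theta-a^*\|^2\,\big|\,x\big)\le Q(a^*)+\frac{Z}{\omega(\zeta(a^*))}\le\frac v2+\frac v2=v.$$
Hence $V\le v$ and $\|u\|\ge\sqrt{sd}-\sqrt v\ge\sqrt A$, as required. ∎

### 5.3 The threshold

**Theorem 4.** *The ratio $K_\alpha(d)$ is bounded in $d$ if and only if $\alpha<1/2$. More precisely, there are positive constants $c_\alpha$ and $C_\alpha$ such that, for all $d\ge3$:*

**(a)** *if $0<\alpha<1/2$, then $1<K_\alpha(d)\le C_\alpha$;*

**(b)** *if $\alpha=1/2$, then $c_\alpha\sqrt{\log d}\le K_\alpha(d)\le C_\alpha\log^3d$;*

**(c)** *if $1/2<\alpha<1$, then $c_\alpha\,d^{\alpha-1/2}(\log d)^{1/2-2\alpha}\le K_\alpha(d)\le C_\alpha\,d^{\alpha-1/2}\log^2d$.*

*Proof. Upper bounds.* We may take $\theta=0$. Since $2\le V\le d$, the second term of (1) is at most $h(d)$, and it remains to bound $\mathbb E_0(LV^{-\alpha})$.

The event $L<\sqrt d\log d$ contributes at most $\sqrt d\log d$. On the event $L\ge16d$, Lemma 3 gives $\|X\|\ge3\sqrt d$ and
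$$L\le\tfrac{16}9\|X\|^2\le2(\|X\|^2-d)\le\frac{(\|X\|^2-d)^2}{4d},$$
so this event contributes at most $1/2$.

Cover what remains by the cells $\{A\le L<2A,\ v/2<V\le v\}$, where $A=2^i\sqrt d\log d<16d$ and $v=2^{-j}d\ge2$ for integers $i,j\ge0$. On such a cell $LV^{-\alpha}\le4Av^{-\alpha}$. Its probability is at most $C(j+1)^2\sqrt{v/A}$ for an absolute constant $C$. This follows from Theorem 2 when $A\ge e^2v$, because $A/v\le2^{j+4}$, and is trivial otherwise. Summing the geometric series in $i$, we obtain
$$\mathbb E_0(LV^{-\alpha})\le\sqrt d\log d+\frac12+C'd^{1-\alpha}\sum_{0\le j\le\log_2d}(j+1)^2\,2^{j(\alpha-1/2)}.$$
Division by $h(d)$ gives the three upper bounds.

*Lower bounds.* Example 1 gives $K_\alpha(d)>1$, so it suffices to treat large $d$ in (b) and (c). Use $V^{-\alpha}=\alpha\int_V^\infty v^{-\alpha-1}dv$ and the random prior of Theorem 3, with $A=d/(4\log d)$. Then
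$$\mathbb E^{\mathcal T}R(0,\pi)\ge\alpha A\int_0^\infty v^{-\alpha-1}\,\mathbb E^{\mathcal T}\mathbb P_0(L\ge A,\,V\le v)\,dv\ge c\,\alpha\sqrt A\int_{8\log^2d}^{A}v^{-\alpha-1/2}\,dv.$$
The right-hand side has order $\sqrt{d\log d}$ for $\alpha=1/2$, and order $\sqrt d\,(\log d)^{1/2-2\alpha}$ for $\alpha>1/2$. Every realization of $\pi$ lies in $\mathcal S_d$, so the left-hand side is at most $h(d)K_\alpha(d)$. ∎

**Remark 1.** The priors that make the ratio diverge have minimax posterior means, so $(u,d)$ is a minimax pair for each of them. Each of their components also has a minimax Bayes pair, by Theorem 1. The divergence is therefore due to reporting the posterior expected loss of the mixture.

## 6 Concluding remarks

Under the losses (1), the harmonic prior supplies a data-dependent report that is part of an admissible minimax pair. Superharmonicity alone guarantees minimaxity only up to a factor, and that factor is free of the dimension exactly when $\alpha<1/2$.

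The threshold and the power of $d$ in Theorem 4 are sharp, but we have not determined the exact powers of $\log d$ in parts (b) and (c). The construction in Theorem 3 uses a number of targets that is exponential in $d/\log d$. It would be interesting to know how the worst risk ratio of a multiple shrinkage prior grows with the number of targets.

## Appendix

### A.1 The inequality used in Theorem 1(a)

**Lemma 6.** *The functions in (4) satisfy $G\le F$ for all $d\ge3$ and $y\ge0$.*

*Proof.* By continuity we may take $y>0$. We have $yB'=-T$ and $r'=-p$. Together with Lemma 2, these give
$$S'=B^2+p(1-2B)=B\beta+T(1-2\beta),\qquad yS''=-2T^2+(1-2B)(rT-yp\beta).$$
Since $n-2yB=1+r-yB$, it follows that
$$-\mathcal DS=yB^3+yp(1-2B)+2T^2-B^2-p\beta.\tag{9}$$

We need two auxiliary bounds. First, the inequality $e^t\ge et$ gives
$$\frac{nB}{r}=n\int_0^1\lambda^{n-1}e^{y(1-\lambda)}d\lambda\ge e(y-n)\int_0^1n\lambda^{n-1}(1-\lambda)e^{n(1-\lambda)}d\lambda=e(y-n).$$
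Hence
$$p(y-n)\le\tfrac38nB\beta.\tag{10}$$

Second, compare $\Lambda$ with the $\mathrm{Beta}(B/\beta,1)$ law, which has mean $B$ and variance $B\beta^2/(1+\beta)$. Since $B\le B(0)=k/n$, we have $B/\beta\le k$. The ratio of the density of $\Lambda$ to the Beta density is thus log-concave, and it exceeds one on an interval with endpoints $l_1,l_2$. Integrating $(\lambda-l_1)(\lambda-l_2)$ against the difference of the densities shows that $\Lambda$ has the smaller variance. Therefore
$$T\le\frac{z\beta}{1+\beta},\qquad\text{equivalently}\qquad p\ge1-n\beta^2,\tag{11}$$
where the equivalence uses $T=B-p$ and $z=k\beta-p$.

**Case $B\le1/2$.** Put $w=n-S=kB+p$. From $\log(1+t)\ge t-t^2/2$ we get $S^2\log(n/S)\ge w(n-\frac32w)$. Using also $p\le B$ and $rS\ge np$,
$$F\ge kB\big(n-\tfrac32kB\big)+p\big(2n-3nB+\tfrac32B\big).$$
In (9), use $yB\le k$ and $T^2\le B(B-p)$. Also $S'^2\le B^4+pB(1-2B)$ and $2yB/S\le4k/(k+2)\le n$. These bounds give
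$$G\le nB^2(1+B)+p\{(y+n)(1-2B)-1-B\}.$$
By (10),
$$F-G\ge B\,\Phi(B)+p\big\{1+(n+\tfrac52)B\big\}\ge B\{\Phi(B)+6p\},$$
where $\Phi$ is the concave quadratic
$$\Phi(B)=k\big(n-\tfrac32kB\big)-nB(1+B)-\tfrac38n(1-B)(1-2B).$$

We have $\Phi(0)=n(k-\frac38)>0$ and $\Phi(\frac12)=(k^2+k-3)/4$. The latter is positive for $d\ge5$, which settles those dimensions.

For $d=3$ put $B_1=1/5$, where $\Phi=9/200$. For $d=4$ put $B_1=1/3$, where $\Phi=4/9$. Thus $\Phi>0$ on $[0,B_1]$. On $[B_1,\frac12]$, (11) gives $\Phi+6p\ge\Phi+6\{1-n(1-B)^2\}$. This concave function is positive at $B_1$, where both terms are positive, and it is at least $3-\frac9{16}$ at $\frac12$. Hence $F\ge G$.

**Case $B\ge1/2$.** Use $\log(n/S)\ge2(n-S)/(n+S)$, together with $S\ge n\beta$ and $n-S\ge yB^2$, to get
$$F\ge\frac{2B}{1+\beta}(z+z^2)+rz.$$
The first two terms of (9) equal $z\beta+yT(1-2\beta)$, and the remaining terms sum to at most $T^2$. By (11), $yT\le z^2/(1-\beta^2)$. Hence $yS'=z+yT(1-2\beta)\le zS$, so that $2yS'^2/S\le2zS'$. Applying (11) again,
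$$G\le z\beta(1+2B)+\frac{z^2}{1+\beta}\Big\{\frac{1-2\beta}{1-\beta}+\frac{\beta^2}{1+\beta}+2\beta(1-2\beta)\Big\}\le z+z^2\,\frac{1+\beta-4\beta^2}{1+\beta}.$$
Since $2B/(1+\beta)\ge2/3$ and $1-3\beta+4\beta^2\ge7/16$, we obtain
$$F-G\ge rz-\frac z3+\frac{z^2}4.$$
Finally, (11) gives $p=B-T\ge\frac12-\frac z3$, so $r\ge\frac34p\ge\frac38-\frac z4$. Thus $F-G\ge z/24\ge0$. ∎

### A.2 The priors used in Theorem 1(b)

We use a logarithmic cut-off, in the manner of Brown and Hwang (1982). Let $\chi_j(\lambda)=(1+j^{-1}\log\lambda)_+$, and obtain $\pi_j$ from $\pi_H$ by multiplying the mixing density by $\chi_j^2$. These priors are finite and increase with $j$.

**Lemma 7.** *The excess Bayes risk under $\pi_j$ of the Bayes pair $(u,V)$ for $\pi_H$ is $O(1/j)$.*

*Proof.* Constants $C$ may depend on $d$ and $\alpha$. Let $E$ and $E_j$ denote posterior expectations under $\pi_H$ and $\pi_j$, and let $m_j,u_j,V_j$ correspond to $\pi_j$. The excess Bayes risk is $\int m_je_j\,dx$, where
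$$e_j=h'(V)\|u_j-u\|^2+\{h(V)+h'(V)(V_j-V)-h(V_j)\}.$$
Since $2\le V\le d$, the term in braces is at most $C\min\{|V_j-V|,(V_j-V)^2\}$. Put
$$f_1(\lambda)=\sqrt{2y}\,\lambda,\qquad f_2(\lambda)=d(1-\lambda)+2y(\lambda-B)^2.$$
Then $\|u_j-u\|^2=(E_jf_1-Ef_1)^2$ and $V_j-V=E_jf_2-Ef_2-\|u_j-u\|^2$. Hence
$$e_j\le C\sum_{i=1}^2(E_jf_i-Ef_i)^2.$$

Let $\Lambda'$ be an independent copy of $\Lambda$ under $E$. We have $m_j=m_HE\chi_j^2$ and $E_jf_i-Ef_i=\operatorname{Cov}(f_i,\chi_j^2)/E\chi_j^2$. Writing the covariance in terms of $\Lambda,\Lambda'$ and applying the Cauchy–Schwarz inequality gives
$$m_j(E_jf_i-Ef_i)^2\le m_H\,E\big[\{f_i(\Lambda)-f_i(\Lambda')\}^2\{\chi_j(\Lambda)-\chi_j(\Lambda')\}^2\big].\tag{12}$$
Here $|\chi_j(\Lambda)-\chi_j(\Lambda')|\le j^{-1}|\log(\Lambda/\Lambda')|$, and the difference vanishes unless $\Lambda+\Lambda'>e^{-j}$. The region $y\le1$ therefore contributes $O(j^{-2})$ to the integral.

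For $y\ge1$, the variables $\Gamma=y\Lambda$ and $\Gamma'=y\Lambda'$ have densities at most $Ct^{k-1}e^{-t}$. Moreover,
$$\{f_i(\Lambda)-f_i(\Lambda')\}^2\le\frac{C(1+\Gamma+\Gamma')^4}{y},\qquad \mathbb I(\Lambda+\Lambda'>e^{-j})\le(1+\Gamma+\Gamma')\min(1,e^j/y).$$
So the expectation in (12) is at most $Cj^{-2}y^{-1}\min(1,e^j/y)$. In polar coordinates $m_H\,dx$ is proportional to $y^kM(y)\,dy$, and $y^kM(y)$ is bounded. This region thus contributes at most
$$Cj^{-2}\int_1^\infty y^{-1}\min(1,e^j/y)\,dy=C\,\frac{j+1}{j^2}.\qquad∎$$
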